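# Partitions of proper decision trees: Catalan, Bell and factorial growth for $K$ fixed splitting rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many different partitions of space are produced by the proper decision trees on $K$ fixed hyperplanes. The number of trees can be $K!$ in every dimension $D\ge2$, but different trees may have the same decision regions.

The answer has three regimes. In the plane, the maximum number of partitions is the Catalan number up to a polynomial factor. In three dimensions, it is the Bell number up to a subexponential factor. From four dimensions on, it is exactly $K!$. The planar bound follows from a Kraft inequality for the T-junctions of a partition.

We also construct a polynomial-space generator that produces each partition once. Finally, we treat circles and ellipses, and show that drawing $n$ rays one at a time gives at most $2^{n-1}$ different outcomes, which is sharp.

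## 1 Introduction

A decision tree with hyperplane splits is both a labeled binary tree and a partition of $\mathbb R^D$ into convex *decision regions*. Objectives such as the number of misclassifications depend only on the partition.

He and Little [12] introduced the class of *proper* decision trees. For hyperplane splits, properness means that a rule may be used only in a region containing the data points, or the geometric object, that define it. They showed that $K$ given rules admit at most $K!$ proper trees. In the worst case, their algorithm pays this factor for every $K$-combination of candidate rules. They also exhibit four lines with three proper trees but only two partitions, and note that their algorithm cannot skip such duplicates.

This raises the question of how much of the factor $K!$ is duplication. Let $\mathcal S(rs)$ be the set of proper trees that use every rule in a list $rs$, and let $\Pi(T)$ be the partition induced by a tree $T$. We wish to determine

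$$
P_D(K)=\max_{rs}\ \bigl|\{\Pi(T)\mid T\in\mathcal S(rs)\}\bigr|,
$$

where $rs$ ranges over lists of $K$ hyperplane rules in $\mathbb R^D$. Clearly $P_1(K)=1$. Our main result covers the other dimensions.

**Theorem 1.** *Partition counting theorem.* Let $K\ge2$.

1. In the plane, $\mathit{Catalan}(K)\le P_2(K)\le 2^{2K-3}$.
2. In three dimensions, as $K\to\infty$,
$$P_3(K)=\mathit{Bell}(K)\cdot\exp\Bigl(O\Bigl(\frac{K\ln\ln K}{\ln K}\Bigr)\Bigr).$$
3. For $D\ge4$, $P_D(K)=K!$.

Thus $P_D(K)^{1/K}$ is asymptotic to $4$, $K/(e\ln K)$ and $K/e$ in the three cases. The ancestry relation matrix, which determines the trees, cannot detect this difference. Our constructions for parts 1 and 3 have the same matrix.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves Theorem 1. The main work lies in two upper bounds.

1. In the plane (Subsections 4.1 and 4.2), we assign to each partition a cone in $\mathbb R^{2K}$. The cones are disjoint, and each has measure at least $2^{-(2K-3)}$ under one probability distribution.
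2. In three dimensions (Subsections 4.3 and 4.4), we first count the partitions made by chain-like trees, using the planarity of the facet graph of a polyhedron. We then decompose a general tree into a few chains and small subtrees.

Subsection 4.5 treats $D\ge4$, and Subsection 4.6 gives the generator. Section 5 presents applications, Section 6 considers non-proper partitions, and Section 7 concludes.

## 2 Related studies and origins of the methods

### Related studies

The bound $K!$ is due to He and Little [12]. He's later algorithm for hypersurface trees [11] also enumerates trees and has factorial dependence on $K$. McTavish et al. [14] remove trees with identical predictions from a given collection, which is a different task from bounding the number of partitions.

The closest counting result is due to Kahn [13]. A *T-tessellation* on $K$ given lines has one segment on each line and only T-shaped vertices. Kahn proved that there are at most

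$$
C_\epsilon^K\bigl(K/(\ln K)^{1-\epsilon}\bigr)^{K-K/\ln K}
$$

of them, for every $\epsilon>0$. He also gave a grid with about $(K/\ln K)^{K-K/\ln K}$ of them. To our knowledge, his superexponential bound is the best published one that applies to $P_2(K)$. Our three-dimensional lower bound adapts his grid.

Exponential bounds are known when the segments are axis-parallel and pass through $n$ prescribed points. Ackerman, Barequet and Pinter [2] counted the guillotine partitions of this kind by the Schröder numbers, and bounded the number of all such rectangulations by $O(20^n)$. The latter bound has been improved by charging arguments [6]. The flip diameter of the analogous subdivisions with arbitrary slopes is studied in [1]. Part 1 of Theorem 1 allows arbitrary prescribed slopes and determines the base of the exponential exactly. We know of no earlier counterpart to part 2.

### Origins of the methods

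The planar argument uses an idea from stable matching. If each ray ranks its crossings by distance, then the truncations defined below play the role of Scarf's ordinal bases [16, 3]. Weights on their ends form a stable allocation [7, 8], and our disjointness argument is a non-bipartite relative of the generic uniqueness of stable allocations [7]. A weight of $1/2$ per junction also occurs in the polygonal random fields of Arak, Clifford and Surgailis [5].

The three-dimensional argument combines lexicographic normal forms under partial commutation [4] with backwards analysis [17]. The four-dimensional construction is the classical one behind neighborly polytopes [10]. The generator is an orderly algorithm in the sense of Read [15], written with the prefix-closed filtering used in [12].

Apart from textbook facts, the only result we use without proof is de Bruijn's estimate [9]:

$$
\mathit{Bell}(K)=\Bigl(\frac{K}{e\ln K}\Bigr)^{K}\exp\Bigl(O\Bigl(\frac{K\ln\ln K}{\ln K}\Bigr)\Bigr).\tag{1}
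$$

## 3 Background

### 3.1 Rules, proper trees and partitions

**Definition 2.** *Hyperplane rules.* A rule $r$ consists of a non-constant affine function $h_r$ on $\mathbb R^D$ and a *witness* $W_r$. The witness is a nonempty, convex, relatively open subset of the hyperplane $H_r=\{h_r=0\}$. We write $r^+=\{h_r>0\}$ and $r^-=\{h_r<0\}$. The rules in a list have distinct hyperplanes.

If a hyperplane is defined by $D$ affinely independent data points, its witness is the relative interior of their convex hull. When those points lie in a closed side of another hyperplane, the witness lies in the open side. Rules may therefore share defining points. The ancestry relation matrix of [12] has entry $\boldsymbol K_{ij}=\pm1$ if $W_{r_j}\subseteq r_i^\pm$, and $\boldsymbol K_{ij}=0$ otherwise.

**Definition 3.** *Proper trees and their partitions.* Let $T$ be a binary tree whose branch nodes hold distinct rules. The root has *region* $\mathbb R^D$. If the node $r$ has region $R(r)$, its children have regions $R(r)\cap r^+$ and $R(r)\cap r^-$. The *cut* of $r$ is

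$$c(r)=H_r\cap R(r).$$

The tree is *proper* if $W_r\subseteq c(r)$ for every rule in it. Its *partition* $\Pi(T)$ is the set of regions of its leaves.

The root of a proper tree determines which rules go to each subtree. By induction, $K$ rules admit at most $K!$ proper trees.

**Lemma 4.** *Cuts characterize partitions.* Two proper trees with rules from a list $rs$ have the same partition if and only if they use the same rules with the same cuts.

*Proof.* By induction on the tree, $\mathbb R^D$ is the disjoint union of the cuts and the leaf regions. The leaf regions are nonempty, open and convex. They are therefore the connected components of the complement of the cuts.

Conversely, consider a point of $H_r$ that lies on no other hyperplane of $rs$. It is missed by all leaf regions exactly when $r$ is used and the point lies in $c(r)$. Such points are dense in $H_r$, so the partition determines the closure of $c(r)$. The cut is the relative interior of this closure. ∎

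### 3.2 Anchors and general position

Choose in each witness a point that lies on no other hyperplane of the list, and call it the *anchor* of the rule. In a proper tree, every cut contains its anchor.

Conversely, replace each witness by a sufficiently small open simplex of $H_r$ around the anchor. Then every tree whose cuts contain their anchors is proper. To determine $P_D(K)$, we may therefore specify rules by hyperplanes and anchors alone. This also shows that our lower bounds hold for rules defined by data points.

**Lemma 5.** *Perturbation.* A sufficiently small perturbation of the hyperplanes, with their anchors, does not decrease the number of partitions.

*Proof.* Each anchor stays on the same side of every other hyperplane, so the proper trees are unchanged. Place a sample point in each open cell of the original hyperplane arrangement. The original partition of a tree is determined by which sample points share a leaf. A small perturbation does not change the leaf reached by any sample point. Hence trees with different partitions continue to have different partitions. ∎

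## 4 Counting and generating the partitions of proper decision trees

### 4.1 A Kraft inequality for rays

In the plane, an anchor divides its line into two rays, and a cut is determined by where these rays stop. We first study rays on their own.

**Definition 6.** *Ray systems.* A ray system consists of $n$ open rays in the plane, such that two rays share at most one point and no three share a point. Each ray also receives its own point at infinity. A *site* is a crossing of two rays or one of these points at infinity. The sites on a ray are ordered away from its origin.

**Definition 7.** *Acyclic truncations.* Choose a site $C(i)$ on each ray $i$, called its *end*. The ray *passes* the sites strictly before its end. We call $C$ a *truncation* if:

- (T1) no site is passed by two rays;
- (T2) whenever $C(i)$ is a crossing, the other ray through $C(i)$ passes it.

The other ray in (T2) is denoted by $\mathit{stop}_C(i)$. The truncation is *acyclic* if the partial function $\mathit{stop}_C$ has no cycle. We write $t(C)$ for the number of ends that are crossings, that is, the number of T-junctions.

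By (T2), different rays have different ends.

**Theorem 8.** *Kraft inequality for rays.* Every ray system satisfies

$$
\sum_{C\text{ acyclic}}2^{-t(C)}\le1.
$$

*Proof.* For a site $x$, let $a_x\in\{0,1\}^n$ be the indicator vector of the one or two rays containing $x$. Assign to each acyclic truncation the cone

$$
\Gamma_C=\Bigl\{\sum_{i=1}^n\alpha_i\,a_{C(i)}\ \Bigm|\ \alpha_1,\dots,\alpha_n>0\Bigr\}\subseteq(0,\infty)^n .
$$

Let $\mu$ be the probability measure on $(0,\infty)^n$ with density $e^{-(b_1+\dots+b_n)}$. It suffices to show that $\mu(\Gamma_C)=2^{-t(C)}$ and that the cones are disjoint.

**Part 1: The measure of a cone.** The vector $a_{C(i)}$ has a one in coordinate $i$, and another in coordinate $\mathit{stop}_C(i)$ when this is defined. Since $C$ is acyclic, the rays can be ordered so that the matrix with columns $a_{C(i)}$ is triangular with unit diagonal. Changing variables gives

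$$
\mu(\Gamma_C)=\prod_{i=1}^n\int_0^\infty e^{-\|a_{C(i)}\|_1\alpha_i}\,d\alpha_i=2^{-t(C)}.
$$

**Part 2: The cones are disjoint.** Suppose that

$$\sum_i\alpha_i a_{C(i)}=\sum_i\alpha'_i a_{C'(i)}$$

for acyclic truncations $C,C'$ and positive coefficients. For each site $x$, define

$$
\Delta(x)=\sum_{i:\,C(i)=x}\alpha_i-\sum_{i:\,C'(i)=x}\alpha'_i .
$$

Each of these two sums has at most one term, and $\sum_x\Delta(x)a_x=0$.

Give ray $i$ the sign $\sigma_i=1$, $0$ or $-1$ according as $(C(i),\alpha_i)$ is lexicographically greater than, equal to, or less than $(C'(i),\alpha'_i)$. We establish three claims.

*Claim A. If $C(i)<C'(i)$, then $j=\mathit{stop}_C(i)$ is defined and $\sigma_j=1$.*

The site $C(i)$ is not last on ray $i$, so it is a crossing. Ray $i$ passes it in $C'$, so by (T1) ray $j$ does not. However, ray $j$ passes it in $C$. Hence $C(j)>C'(j)$.

*Claim B. If $\Delta(x)\ne0$, then $x$ lies on two rays, whose signs are $1$ and $-1$.*

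Suppose $\Delta(x)>0$. Then $x=C(i)$ for some $i$, and there are three cases.

- If $C(i)>C'(i)$, then $\sigma_i=1$.
- If $C(i)=C'(i)$, then $\alpha_i-\alpha'_i=\Delta(x)>0$, so $\sigma_i=1$.
- If $C(i)<C'(i)$, then the other ray through $x$ has sign $1$ by Claim A.

Thus some ray through $x$ has sign $1$. At most two rays contain $x$, so $\langle a_x,\sigma\rangle\ge0$. Symmetrically, if $\Delta(x)<0$, then some ray through $x$ has sign $-1$, and $\langle a_x,\sigma\rangle\le0$. Every term in the identity

$$
\sum_x\Delta(x)\langle a_x,\sigma\rangle=0
$$

is therefore nonnegative, and so every term vanishes. When $\Delta(x)\neq0$, the nonzero sign found above must be cancelled by a second ray through $x$.

*Claim C. If $\sigma_i\ne0$, then $\mathit{stop}_C(i)$ is defined and has nonzero sign.*

Let $x=C(i)$. If $C(i)<C'(i)$, this is Claim A. In the other two cases, Claim B shows that it is enough to prove $\Delta(x)\ne0$.

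If $C(i)=C'(i)$, then $\Delta(x)=\alpha_i-\alpha'_i\ne0$. If $C(i)>C'(i)$, then in $C'$ ray $i$ neither ends at $x$ nor passes it. By (T2), no other ray ends at $x$ in $C'$. Hence $\Delta(x)=\alpha_i\ne0$.

If any sign were nonzero, Claim C would let us iterate $\mathit{stop}_C$ forever, contradicting acyclicity. Hence $\sigma=0$ and $C=C'$. ∎

### 4.2 Two dimensions: Catalan growth

*Proof of Theorem 1, part 1.* **Upper bound.** By Lemma 5, assume that no three lines are concurrent. Removing the anchors from their lines gives a system of $2K$ rays. In a proper tree, each cut is an open interval containing its anchor. Let $C$ record the ends of these intervals.

The cuts are disjoint, which gives (T1). Let $x$ be a finite endpoint of $c(r)$. It lies on the boundary of $R(r)$, and hence on the line of some ancestor $a$ of $r$. It also lies in the closure of $R(a)$. No third line contains $x$, so $x\in R(a)$ and therefore $x\in c(a)$. This proves (T2). It also proves acyclicity, because $\mathit{stop}_C$ always leads to a ray of an ancestor.

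The root has two infinite ends, and a branch node immediately below it has at least one. Thus $t(C)\le2K-3$. By Lemma 4, different partitions give different truncations. Theorem 8 allows at most $2^{2K-3}$ of them.

**Lower bound.** For $1\le i\le K$, take the tangent to the parabola $y=x^2$ given by

$$
h_i(x,y)=y-2ix+i^2,\qquad\text{with anchor }(i,i^2).\tag{2}
$$

We have $h_i(j,j^2)=(i-j)^2>0$ for $j\ne i$. Every permutation of the rules therefore gives a proper *chain*, in which each rule is the positive child of the previous one.

Lines $i$ and $j$ meet at $x=(i+j)/2$. Let $i^-$ and $i^+$ be the nearest indices below and above $i$ among those that precede $i$ in the permutation. Use $-\infty$ or $+\infty$ when there is no such index. The cut of rule $i$ is its part over the interval

$$
(i+i^-)/2<x<(i+i^+)/2 .
$$

Now insert the permutation into a binary search tree. The subtree rooted at $i$ contains exactly the keys strictly between $i^-$ and $i^+$. The cuts and the search tree thus determine each other. Every search tree occurs, so there are exactly $\mathit{Catalan}(K)$ partitions. ∎

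### 4.3 A simplified problem: chains in three dimensions

A path in a decision tree follows a sequence of half-spaces. We first count the different families of cuts obtained by reordering that sequence.

**Definition 9.** *Traces.* Let $A$ be a set of $n$ open half-spaces of $\mathbb R^3$ with distinct boundary planes. The *trace* of an ordering $\pi$ of $A$ is the family of sets

$$
c_\pi(u)=\partial u\cap\bigcap_{v\text{ before }u}v\qquad(u\in A).
$$

The ordering is *admissible* if all these sets are nonempty.

**Lemma 10.** *Chain bound.* Let $\phi(\lambda)=\lambda+9\lambda^2e^\lambda$. For every $\lambda>0$, the admissible orderings of $A$ have at most $n!\,\lambda^{-n}e^{\phi(\lambda)}$ different traces.

*Proof.* Let $S\subseteq A$, let $v,u\in S$ be distinct, and let $Q$ be the intersection of the other members of $S$. An empty intersection is understood to be $\mathbb R^3$. Call the ordered pair $(v,u)$ *locked in $S$* if

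- (a) $\partial v\cap\partial u\cap Q\ne\emptyset$, or
- (b) $\partial v\cap Q$ is nonempty and disjoint from $u$.

**Part 1: At most $9|S|$ pairs are locked in $S$.** Consider the polyhedron $\bigcap_{w\in S}\overline w$. Near a point as in (a), it coincides with the wedge $\overline u\cap\overline v$. Hence $u$ and $v$ define facets that share an edge. The adjacency graph of the facets is planar, so at most $6|S|$ ordered pairs satisfy (a).

Now fix $v$, and suppose that (b) holds for some $u$. The convex subsets $\partial v\cap w$ of the plane $\partial v$, for $w\in S\setminus\{v\}$, have empty intersection. By Helly's theorem, some subfamily of at most three already has empty intersection. Every $u$ satisfying (b) belongs to this subfamily, since omitting $u$ leaves a nonempty intersection. Thus at most $3|S|$ pairs satisfy (b).

**Part 2: Unlocked pairs can be exchanged.** Suppose $v$ immediately precedes $u$ in an admissible ordering. Let $S$ be the set of entries up to and including $u$, and suppose $(v,u)$ is not locked in $S$.

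The convex set $\partial u\cap Q$ misses $\partial v$, because (a) fails. It meets $v$ by admissibility, so it is contained in $v$. Similarly, $\partial v\cap Q$ is nonempty and misses $\partial u$. It meets $u$ because (b) fails, so it is contained in $u$. Exchanging $v$ and $u$ therefore preserves the trace.

Number the half-spaces, and represent each trace by its lexicographically least ordering $\pi$. Then $\pi$ is *reduced*: at every descent $\pi_{s-1}>\pi_s$, the pair $(\pi_{s-1},\pi_s)$ is locked in $\{\pi_1,\dots,\pi_s\}$.

**Part 3: Counting reduced orderings.** In a reduced ordering, choose a maximal family of disjoint descents. Let them occupy positions $(s_k-1,s_k)$, with $s_1<\dots<s_m$. Note that $s_k\ge2k$. The remaining positions form $m+1$ possibly empty blocks, of lengths $b_0,\dots,b_m$. Each block is increasing, by maximality.

Fix $m$ and these lengths, which also fixes the positions $s_k$. Reveal a uniformly random ordering from right to left, one block or pair at a time. At each stage, the set of unrevealed entries is known and their order is uniform. A block of length $b_k$ is increasing with conditional probability $1/b_k!$. By Part 1, the $k$-th pair is locked with conditional probability at most

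$$
\frac{9s_k}{s_k(s_k-1)}\le\frac9k .
$$

Writing $[\xi^n]$ for coefficient extraction, the fraction of orderings that are reduced is at most

$$
\begin{aligned}
\sum_{m\ge0}\frac{9^m}{m!}\sum_{b_0+\dots+b_m=n-2m}\frac1{b_0!\cdots b_m!}
&=[\xi^n]\sum_{m\ge0}\frac{(9\xi^2)^m}{m!}e^{(m+1)\xi}\\
&=[\xi^n]\,e^{\phi(\xi)}\\
&\le\lambda^{-n}e^{\phi(\lambda)} .
\end{aligned}
$$

The last step holds because all coefficients are nonnegative. ∎

The series $e^{\phi(\xi)}$ closely resembles $\exp(e^\xi-1)$, the exponential generating function of the Bell numbers. This accounts for their appearance in Theorem 1.

### 4.4 Three dimensions: Bell growth

*Proof of Theorem 1, part 2.* **Upper bound.** Let $K$ be large and put $\ell=\lceil\ln^2K\rceil$. Call a branch node *heavy* if its subtree contains more than $K/\ell$ rules, and *light* otherwise.

Every ancestor of a heavy node is heavy. The heavy nodes without heavy children have disjoint subtrees, so there are fewer than $\ell$ of them. We can therefore divide the heavy nodes into downward paths $A_1,\dots,A_q$, with $q<\ell$, so that all ancestors of the top node of $A_k$ lie on earlier paths. Let $n_k=|A_k|$, and let $n_0$ be the number of light nodes.

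Associate a half-space with each rule of $A_k$. For the lowest rule, take its positive side. For every other rule, take the side containing the anchor of the lowest rule; this is the side that the path follows. The top-down ordering of these half-spaces is admissible, because the sets in its trace contain the corresponding cuts.

Record the following information about the tree.

1. The size and the lowest rule of each path. There are at most $(K+1)^{2\ell}$ possibilities.
2. The set of rules on each path. Given item 1, there are at most $K!/(n_0!\,n_1!\cdots n_q!)$ possibilities.
3. The trace of each path. Items 1 and 2 fix its half-spaces, so Lemma 10 applies.
4. The subtrees formed by the light nodes.

Items 1–3 determine the heavy cuts, by induction on $k$. Indeed, the paths before $A_k$ form a proper tree, whose partition is known by Lemma 4. The region of the top node of $A_k$ is the member of that partition containing the anchors of $A_k$. Intersecting the trace with this region gives the cuts of $A_k$.

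We now know the partition made by all heavy nodes. The anchors tell us which light rules lie in each of its regions. A region contains some number $j\le K/\ell$ of these rules, and admits at most $j!\le(K/\ell)^j$ subtrees. Item 4 therefore has at most $(K/\ell)^{n_0}$ possibilities.

The whole record determines the partition. For a fixed item 1 and any $\lambda>0$, the number of records is at most

$$
K!\,\frac{(K/\ell)^{n_0}}{n_0!}\prod_{k=1}^q\lambda^{-n_k}e^{\phi(\lambda)}
\le K!\,\lambda^{-K}\exp\bigl(\lambda K/\ell+\ell\phi(\lambda)\bigr).
$$

Here we used $(\lambda K/\ell)^{n_0}/n_0!\le e^{\lambda K/\ell}$.

Choose $\lambda=\ln K-5\ln\ln K$, so that $e^\lambda=K/\ln^5K$. Then $\lambda K/\ell$, $\ell\phi(\lambda)$ and $2\ell\ln(K+1)$ are all $O(K/\ln K)$. Stirling's formula gives

$$
P_3(K)\le\Bigl(\frac K{e\ln K}\Bigr)^K\exp\Bigl(O\Bigl(\frac{K\ln\ln K}{\ln K}\Bigr)\Bigr).\tag{3}
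$$

**Lower bound.** Let $K\ge3$ and $m=\lfloor K/\ln K\rfloor$. In coordinates $(x,y,z)$, take

- horizontal rules $z-k$ with anchors $(0,0,k)$, for $1\le k\le m$;
- vertical rules $y-2ix+i^2$ with anchors $(i,i^2,m+1)$, for $1\le i\le K-m$.

Consider a permutation in which the horizontal rules appear in increasing order. Each anchor is on the positive side of all earlier rules, so the permutation gives a proper chain.

Suppose a vertical rule is preceded by exactly $k$ horizontal rules. The infimum of $z$ on its cut is $k$ if $k\ge1$, and $-\infty$ if $k=0$. We can choose $k$ independently for each vertical rule. By Lemma 4,

$$
P_3(K)\ge(m+1)^{K-m}\ge\Bigl(\frac K{\ln K}\Bigr)^{K-K/\ln K}\ge\Bigl(\frac K{e\ln K}\Bigr)^K.\tag{4}
$$

Combining (1), (3) and (4) completes the proof. ∎

### 4.5 Four or more dimensions: factorial growth

*Proof of Theorem 1, part 3.* There are at most $K!$ proper trees, so only the lower bound is needed. Identify $\mathbb R^4$ with the affine space of monic quartic polynomials $f(\tau)$. For $1\le i\le K$, take $h_i(f)=f(i)$, with anchor $(\tau-i)^4$. Each anchor is on the positive side of every other rule, so all $K!$ permutations give proper chains.

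For $i\ne j$, consider the point

$$
f_{ij}(\tau)=(\tau-i)^2\bigl((\tau-j)^2-\tfrac12\bigr).
$$

It satisfies $h_i=0$, $h_j<0$, and $h_k>0$ for all other $k$. Hence it lies in the cut of rule $i$ exactly when $i$ precedes $j$. By Lemma 4, the partition determines the permutation. For $D>4$, add coordinates that the rules ignore. ∎

### 4.6 A generator without duplicate partitions

To benefit from these bounds, an algorithm must avoid duplicates before generating them. We select one tree for each partition, using a condition that can be checked on partial trees.

**Definition 11.** *Canonical trees.* Let $r$ be a rule in the subtree rooted at a branch node $a$, possibly $a$ itself. We say that $r$ *spans* $a$ if $c(r)=H_r\cap R(a)$. A proper tree is *canonical* if each branch node holds the earliest rule of the input list that spans it.

**Lemma 12.** *Canonical representatives.* The partition of any proper tree is induced by exactly one canonical tree.

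*Proof.* **Uniqueness.** The cuts determine which rules span the root. They therefore determine the root of a canonical tree, together with the regions and rules of its two subtrees. Apply the same argument in each subtree.

**Existence.** Suppose a rule $r\ne a$ spans $a$. Then it also spans its own parent $p$. Write $R=R(p)$, and assume by symmetry that $r$ is the positive child of $p$.

Since $H_r\cap R\subseteq p^+$, the convex set $R\setminus p^+$ misses $H_r$. It lies on one side of $H_r$, say $r^-$. The two nodes thus have cuts $H_p\cap R$ and $H_r\cap R$, and they create the regions

$$
R\cap p^-,\qquad R\cap p^+\cap r^-,\qquad R\cap r^+ .
$$

Placing $r$ on top, with $p$ as its negative child, creates the same cuts and regions. Reattach the three subtrees to their regions. No cut has changed, so the tree is still proper.

Repeating this rotation lifts $r$ to the position of $a$. Lift the earliest rule spanning the root to the root, and then treat the two subtrees recursively. Since the cuts never change, the result is canonical and has the original partition. ∎

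Let $\mathit{extend}(T)$ list the proper trees obtained from $T$ by placing an unused rule at a leaf that follows every branch node in preorder. With $L$ denoting a single leaf, define

$$
\begin{aligned}
\mathit{genParts}(0)&=[L],\\
\mathit{genParts}(k+1)&=[\,T'\mid T\leftarrow\mathit{genParts}(k),\ T'\leftarrow\mathit{extend}(T),\ T'\text{ is canonical}\,].
\end{aligned}
$$

**Theorem 13.** *Duplicate-free generation.* Suppose the input consists of $M$ rational rules whose witnesses are relative interiors of polytopes, given by rational vertices. Then $\mathit{genParts}(K)$ contains exactly one tree for each partition induced by a proper tree of size $K$. It can be evaluated in polynomial space, and in time

$$
\sum_{k=0}^K\binom Mk P_D(k)
$$

multiplied by a polynomial in the input length.

*Proof.* The last branch node in preorder has two leaf children. Replacing it by a leaf gives the unique tree from which $\mathit{extend}$ produces the original. This replacement changes no other cut and no region of a remaining node, so it preserves canonicity. By induction, $\mathit{genParts}(k)$ lists each canonical tree of size $k$ once. Lemma 12 gives correctness and bounds the length of this list by $\binom MkP_D(k)$.

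A witness lies in at most one leaf region, so a tree has at most $M$ extensions. Properness is checked on the vertices of the witnesses. Spanning is the containment $H_r\cap R(a)\subseteq R(r)$, which is checked by linear programming. Depth-first evaluation uses polynomial space. ∎

In the plane, the sum is $O\bigl(4^K\binom MK\bigr)$ when $M\ge2K$, and at most $5^K$ when $M=K$. The corresponding worst-case numbers of trees are $K!\binom MK$ and $K!$.

The generator can optimize any objective that depends only on the partition, whether or not the objective decomposes over subtrees. It does not directly handle depth constraints, because rotations can change the depth.

## 5 Applications of the partition bounds

### 5.1 Binary space partitions and partitions of data

Consider $K\ge2$ disjoint segments in the plane, no two of them collinear. An auto-partition that splits no segment is a proper tree whose witnesses are the open segments. These trees induce at most $2^{2K-3}$ subdivisions, although there may be $K!$ trees.

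Theorem 1 also counts partitions of a finite dataset. Suppose that points on a hyperplane are sent to its positive side. Replacing each $h_r$ by $h_r+\varepsilon$, for small $\varepsilon>0$, removes these ties without changing the leaf reached by any data point. If the anchors move with their hyperplanes, every proper tree remains proper. Hence $K$ fixed rules partition a dataset in at most $P_D(K)$ ways, however large the dataset is. Equality holds for an extremal list with a data point in every open cell of its arrangement.

### 5.2 Circles and ellipses

With curved rules, all three regimes occur in the plane. Let a circle be specified by three of its points and an ellipse by five, with none of these points on another curve of the list. Use these points as the witness, and define proper trees and partitions as in Definition 3. Regions may now be disconnected.

**Corollary 14.** *Curved splitting rules.* The maximum number of partitions is $\mathit{Bell}(K)\,e^{o(K)}$ for $K$ circles, and exactly $K!$ for $K$ ellipses.

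*Proof.* The lifting $(x,y)\mapsto(x,y,x^2+y^2)$ turns circles into planes and proper trees into proper trees. The planar partition is the preimage of the spatial one. Circles therefore give at most $P_3(K)$ partitions.

For the lower bounds, take exteriors as positive sides. As in Lemma 4, a point lying on exactly one curve is missed by the leaf regions if and only if it belongs to the cut of that curve.

For circles, let $m=\lfloor K/\ln K\rfloor$. Take $K-m$ small disjoint discs centered on the unit circle, and $m$ concentric circles about the origin with radii $1+\delta,\dots,1+m\delta$. Choose $\delta>0$ so that the boundary of each small disc crosses every concentric circle. Put the witnesses of the small circles outside the largest concentric circle. Put the other witnesses outside the small discs.

Every permutation with the concentric circles in increasing order gives a proper chain. A small circle preceded by exactly $k$ of them keeps its arc outside the $k$-th, or all of itself if $k=0$. This gives $(m+1)^{K-m}$ partitions, and the estimate in (4) applies.

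For ellipses, take $K$ pairwise crossing segments, no three concurrent, and thicken them into thin ellipses with witnesses near their tips. Every permutation gives a proper chain. For $i\ne j$, some point lies on ellipse $i$, inside ellipse $j$, and outside all the others. It belongs to the cut of $i$ exactly when $i$ precedes $j$. All $K!$ partitions are therefore distinct. ∎

## 6 Extension to non-proper partitions

### 6.1 Discarding the ancestral constraint

Suppose each line is still used once, but may be placed in any region that it meets. Kahn's grid [13] shows that the exponential bound then fails. First insert $m$ horizontal lines, and then place each of $K-m$ vertical lines in any of the $m+1$ strips. This gives $(m+1)^{K-m}$ partitions, which is superexponential for $m=\lfloor K/\ln K\rfloor$. The planar bound therefore needs properness as well as planarity.

### 6.2 One-sided cuts

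The requirement that a cut divide its region can, however, be discarded. Draw the rays of a ray system one at a time, stopping each when it first meets something already drawn. There are $n!$ possible orders.

**Theorem 15.** *Sequential ray drawing.* For every $n\ge1$, the maximum number of different outcomes over all systems of $n$ rays is exactly $2^{n-1}$.

*Proof.* Every outcome is a truncation in which $\mathit{stop}$ leads to an earlier ray, so it is acyclic. The first ray is unbounded, so $t\le n-1$. Theorem 8 gives the upper bound.

Conversely, every acyclic truncation $C$ is an outcome. Draw the rays so that $\mathit{stop}_C(i)$ precedes $i$. A site passed by ray $i$ is passed by no other ray, and a ray ending there is drawn later. By induction, ray $i$ stops exactly at $C(i)$.

For the lower bound, take the parts $x>0$ of the first $n$ lines in (2), directed to the right. Each ray meets the others in increasing order of index. Put $w_1=1$. For $k=2,\dots,n$, choose one of the rays $w_{k-1}$ and $k$ to end at their crossing, and call the other $w_k$. Let $w_n$ end at infinity.

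If $i<j$ and ray $i$ passes its crossing with $j$, then $i=w_j$, so ray $j$ ends at that crossing. This proves (T1). The ray $w_k$ ends at infinity or at its crossing with a ray of index greater than $k$, which proves (T2). Every ray stops on one that survives longer, so the truncation is acyclic. The $n-1$ binary choices give $2^{n-1}$ different outcomes. ∎

## 7 Discussion and Conclusions

The factorial number of proper decision trees reflects the number of their partitions only from dimension four onwards. In dimension three, the worst case is smaller by a factor of $(\ln K)^Ke^{o(K)}$. In the plane, it is exponential with base exactly $4$. The canonical generator realizes these savings without storing earlier output.

The lower-order factors remain open. Our planar bounds differ by a factor of order $K^{3/2}$, and our three-dimensional bounds by $\exp(O(K\ln\ln K/\ln K))$. It is also open whether the partitions of a given list with a zero-free ancestry relation matrix (off the diagonal) can be generated with polynomial delay. Our generator may visit partial trees that have no canonical completion.
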